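# Pseudomonotone Lipschitz-type equilibrium problems all reduce to mixed variational inequalities with a convex potential exactly in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equilibrium problems whose bifunction is pseudomonotone, of Lipschitz type, weakly continuous, and convex and subdifferentiable in its second variable. In finite dimensions, we prove that each such problem has the same solutions as one mixed variational inequality, on every closed convex subset of the feasible set. The potential is convex and continuous, and the operator has local modulus of continuity $t\log^\gamma(1/t)$ for any prescribed $\gamma>2$. In every infinite-dimensional Hilbert space the reduction fails for some monotone bifunction, even if the operator is only required to be continuous. The main tool is a monotone Poincaré lemma: every locally bounded field on $\mathbb R^d$ with locally bounded curl differs by a gradient from a monotone field with the above modulus.

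## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. We compare the equilibrium problem of Blum and Oettli [3],
$$\text{find }x\in C:\quad f(x,y)\ge0\quad\forall y\in C,\tag{1.1}$$
with the mixed variational inequality
$$\text{find }x\in C:\quad \langle F(x),y-x\rangle+\varphi(y)-\varphi(x)\ge0\quad\forall y\in C,\tag{1.2}$$
where $F:C\to H$ is continuous and the potential $\varphi:C\to\mathbb R$ is convex and lower semicontinuous.

Extragradient methods for (1.1) rest on the Lipschitz-type condition of Mastroeni [12]; see, for example, [14, 15]. Thuy, Wen, Yao and Hai [17] use it to solve a finite family of pseudomonotone problems together with a fixed point problem for a nonexpansive semigroup. Their assumptions are listed below as (C1)–(C4). Each of their test bifunctions reduces to (1.2), with either a convex potential or an affine operator. This raises the question of whether the assumptions cover any problem that is not of the form (1.2).

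Some related decompositions are known. A monotone bifunction gives rise to a set-valued monotone operator [8]. Asplund [2] splits a monotone operator into a convex subdifferential and an acyclic remainder; see [4], and [11] for an algorithmic use. His theorem gives no continuity of the remainder. The Hodge decomposition splits a field on $\mathbb R^d$ with bounded curl locally into a gradient and a log-Lipschitz field, but it gives no convexity of the potential. If the remainder were Lipschitz, a quadratic term would restore convexity. However, a Lipschitz remainder need not exist [6, 13]. The difficulty is therefore to obtain convexity and continuity together.

In this article we answer the question. If $\dim H<\infty$, every problem satisfying (C1)–(C4) has the same solutions as a single problem (1.2), on all closed convex subsets of $C$. The operator $F$ is locally Lipschitz up to a power of a logarithm. If $\dim H=\infty$, there is a monotone problem satisfying (C1)–(C4) for which no pair $(F,\varphi)$ has this property.

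The positive result comes from constructing an almost Lipschitz monotone field $B$ with prescribed bounded curl. We alternate smoothing with a correction that restores the curl. The key is to measure monotonicity by $\operatorname{tr}(DB)^{-1}$. This is the divergence of the inverse map, so a linear elliptic estimate makes the losses in successive corrections summable.

Several ingredients are borrowed. For gradient fields, the same trace and its Legendre transform occur in the toric $J$-equation [5]. We also use Perron's method [9] and regularized maxima [16]. The counterexample exploits the unboundedness of the triangular truncation of the Hilbert matrix [10].

Section 2 contains definitions and auxiliary facts. Section 3 states the theorems and the iterative construction, and Section 4 proves the positive results. Section 5 gives consequences and two counterexamples.

## 2. Preliminaries

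We use the following conditions on $f:C\times C\to\mathbb R$.

- **(C1)** $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(C2)** $f$ is of Lipschitz type: for some $c>0$ and all $x,y,z\in C$,
$$f(x,z)\le f(x,y)+f(y,z)+c\|x-y\|^2+c\|y-z\|^2 .$$
- **(C3)** $f$ is weakly continuous on $C\times C$.
- **(C4)** $f(x,x)=0$, and $f(x,\cdot)$ is convex and subdifferentiable on $C$.

The bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

**Definition 1.** The bifunction $f$ is *equivalent* to $(F,\varphi)$ if (1.1) and (1.2) have the same solutions whenever $C$ is replaced by a closed convex subset of $C$.

For a feasible direction $v$ at $x\in C$, put
$$f'(x;v)=\lim_{t\downarrow0}\frac{f(x,x+tv)}t,\qquad m(x;v)=\langle F(x),v\rangle+\varphi'(x;v).$$
Both lie in $[-\infty,\infty)$. By convexity, and by taking segments as subsets, equivalence means that
$$f'(x;v)\ge0\iff m(x;v)\ge0\quad\text{for all such }x,v.\tag{2.1}$$

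Set $\omega_\gamma(t)=t\log^\gamma(e+1/t)$ and $\omega_\gamma(0)=0$. A map $F$ is *of class* $\Lambda_\gamma$ if on each bounded subset of its domain it satisfies $\|F(x)-F(y)\|\le K\omega_\gamma(\|x-y\|)$ for some $K$.

For a field $V$ on $\mathbb R^d$ we write
$$\operatorname{curl}V=\tfrac12(DV-DV^T),\qquad \int_{[x,y]}V=\int_0^1\langle V(x+t(y-x)),y-x\rangle\,dt.$$
Derivatives are distributional where necessary. Matrices carry the operator norm unless the Hilbert–Schmidt norm $\|\cdot\|_2$ is indicated. "Periodic" means $\mathbb Z^d$-periodic. We fix a smooth even probability density $\rho$ supported in the unit ball, and put $\rho_r=r^{-d}\rho(\cdot/r)$.

**Lemma 1** (see [1]). *Let $M$ be a monotone map defined almost everywhere on an open subset of $\mathbb R^d$. Then $M$ is locally bounded and differentiable almost everywhere relative to its domain. Its distributional curl is a locally square integrable function, equal almost everywhere to its pointwise curl.*

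*Proof.* By [1], $M$ is locally bounded, locally of bounded variation and differentiable almost everywhere. Its pointwise derivative is the density of the absolutely continuous part of $DM$. If $M$ is smooth and $S\ge0$ is the symmetric part of $DM$, then
$$\operatorname{div}\big(M\operatorname{div}M-(DM)M\big)=(\operatorname{tr}S)^2-\|S\|_2^2+\|\operatorname{curl}M\|_2^2\ge\|\operatorname{curl}M\|_2^2 .$$
Apply this to $M*\rho_r$ and integrate against a cutoff. This gives a local $L^2$ bound for the curl, uniform in $r$. Hence the curl has no singular part. ∎

**Lemma 2** ([7, Theorems 8.3 and 8.16]). *There is $K_0=K_0(d)\ge1$ with the following property. Let $O\subset\mathbb R^d$ be a ball of radius $R$, let $a$ be a measurable matrix field with $\|a-I\|\le1/2$, and let $h$ be a bounded vector field. Then $\operatorname{div}(a\nabla u+h)=0$ has a weak solution $u\in H^1_0(O)$, and $\|u\|_\infty\le K_0R\|h\|_\infty$.*

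From now on we fix $\kappa=1/(100dK_0)$.

**Lemma 3.** *Let $W$ be skew-symmetric with $\|W\|\le\kappa$. On the symmetric matrices $S>I/(4d)$, the function $S\mapsto\operatorname{tr}(S+W)^{-1}$ is convex and nonincreasing. If its value at $S$ is at most $2d$, then $S\ge I/(3d)$.*

*Proof.* Put $N=(S+W)^{-1}$. The matrices $WS^{-1}$, $S^{-1}W$ and $S^{-1/2}WS^{-1/2}$ have norm at most $1/25$. Therefore
$$N^2=S^{-1}(I+WS^{-1})^{-1}(I+S^{-1}W)^{-1}S^{-1}=S^{-1}(I+E_1)S^{-1}$$
and $N=S^{-1/2}(I+E_2)S^{-1/2}$, with $\|E_1\|,\|E_2\|\le1/10$.

The first derivative in a symmetric direction $Z$ is $-\operatorname{tr}(N^2Z)$, which is nonpositive if $Z\ge0$. With $Y=S^{-1}ZS^{-1/2}$, the second derivative is
$$2\operatorname{tr}(N^2ZNZ)=2\operatorname{tr}\big((I+E_1)Y(I+E_2)Y^T\big)\ge\|Y\|_2^2 .$$
Finally, $\operatorname{tr}N\ge\frac9{10}\operatorname{tr}S^{-1}$, which gives the last assertion. ∎

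## 3. Main results

**Theorem 1.** (i) *Let $\dim H<\infty$, let $f$ satisfy (C1)–(C4) on a nonempty closed convex set $C$, and let $\gamma>2$. Then $f$ is equivalent to a pair $(F,\varphi)$ with $\varphi:C\to\mathbb R$ convex and continuous and $F$ of class $\Lambda_\gamma$. If $f$ is monotone, then in addition, on each bounded subset of $C$ there is $K$ such that*
$$\big|f(x,y)-\langle F(x),y-x\rangle-\varphi(y)+\varphi(x)\big|\le K\|x-y\|\,\omega_\gamma(\|x-y\|).\tag{3.1}$$

(ii) *Let $\dim H=\infty$. There are a compact convex set $C\subset H$ and a monotone bifunction satisfying (C1)–(C4) that is not equivalent to any pair with $F:C\to H$ continuous and $\varphi:C\to\mathbb R$ convex and lower semicontinuous.*

Part (ii) is proved in Example 1. Part (i) depends on the following monotone Poincaré lemma.

**Theorem 2.** *Let $V:\mathbb R^d\to\mathbb R^d$ be a locally bounded measurable field with locally bounded curl, and let $\gamma>2$. There is a monotone field $B:\mathbb R^d\to\mathbb R^d$ of class $\Lambda_\gamma$ with $\operatorname{curl}B=\operatorname{curl}V$.*

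We describe the construction for a smooth periodic field $V$ whose curl $W$ satisfies $\|W\|\le\kappa$. For a smooth function $\chi$, set
$$P_\chi=I+DV+D^2\chi,\qquad S_\chi=P_\chi-W,\qquad L_\chi=\operatorname{tr}P_\chi^{-1}.$$
Call $\chi$ *admissible* where $S_\chi>I/(4d)$ and $L_\chi<2d$. For $\ell\le 2d$, let $\mathcal A_\ell(V)$ be the set of smooth periodic functions that are admissible and satisfy $L_\chi<\ell$ everywhere. By Lemma 3, this set is convex and its members satisfy $S_\chi\ge I/(3d)$.

The constant $K_1=K_1(d)$ below is supplied by Lemma 4.

**Algorithm 1.** Let $\gamma>2$. Put $\sigma_k=\sigma_0k^{1-\gamma}$, where $\sigma_0$ is chosen so that $\sum_{k\ge1}\sigma_k=d/4$, and put
$$r_k=2^{-k},\qquad \ell_k=\frac{3d}2+2\sum_{j=1}^k\sigma_j .$$
Take $\chi_0\in\mathcal A_{\ell_0}(V)$. For $k=1,2,\dots$ perform two steps.

*Step 1 (smoothing).* With $G_{k-1}=V+\nabla\chi_{k-1}$, form
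$$U_k=G_{k-1}*\rho_{r_k},\qquad \zeta_{k,h}(x)=\chi_{k-1}(x)+\int_{[x,x+h]}G_{k-1},\qquad \bar\zeta_k=\int\zeta_{k,h}\,\rho_{r_k}(h)\,dh .$$

*Step 2 (correction).* Select $\chi_k\in\mathcal A_{\ell_k}(V)$ such that
$$\|\chi_k-\bar\zeta_k\|_\infty\le2K_1r_k^2/\sigma_k .$$

## 4. Convergence results

In Lemma 4 and Proposition 1, $V$ is smooth and periodic with $\|W\|\le\kappa$. The lemma shows that an error of size $\eta$ in a field can be removed by a change of order $\eta^2$ in the potential.

**Lemma 4.** *Assume $\mathcal A_{2d}(V)\ne\emptyset$. Let $\zeta$ be a smooth periodic function and $b$ a smooth periodic field with $\|b\|_\infty\le\eta$, where $\eta>0$. Suppose that*
$$\hat B=\mathrm{id}+V+\nabla\zeta+b$$
*is strongly monotone with modulus $1/(3d)$ and that $\operatorname{tr}(D\hat B)^{-1}\le\ell$. If $\sigma>0$ and $\ell+2\sigma\le2d$, there is $\chi\in\mathcal A_{\ell+2\sigma}(V)$ with*
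$$\|\chi-\zeta\|_\infty\le K_1\eta^2/\sigma ,$$
*where $K_1$ depends only on $d$.*

*Proof.* The argument has four steps.

**Step 1. An envelope.** Fix $\lambda>0$. Let $\mathcal S$ be the set of $\chi\in\mathcal A_{2d}(V)$ such that
$$\chi<\zeta,\qquad L_\chi<\ell+\sigma+\lambda(\zeta-\chi).$$
It is nonempty, since we may subtract a large constant from any member of $\mathcal A_{2d}(V)$.

Let $\theta_\tau$ be smooth, even and convex, with $\theta_\tau(t)=|t|$ for $|t|\ge\tau$. The regularized maximum
$$\tfrac12\big(\chi+\chi'+\theta_\tau(\chi-\chi')\big)$$
lies between $\max(\chi,\chi')$ and $\max(\chi,\chi')+\tau$. Its Hessian is a convex combination of the two Hessians plus a positive semidefinite matrix. It is within $2\tau$ of each function that has a nonzero weight in this combination. By Lemma 3 and the strictness of the defining inequalities, it belongs to $\mathcal S$ if $\chi,\chi'\in\mathcal S$ and $\tau$ is small.

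Thus $\mathcal S$ is directed upwards. Its members are periodic and their Hessians have a common lower bound, so they are equi-Lipschitz. Hence $\psi=\sup\mathcal S\le\zeta$ is the uniform limit of a sequence $\psi_n\in\mathcal S$.

The maps $B_n=\mathrm{id}+V+\nabla\psi_n$ are strongly monotone diffeomorphisms. Their inverses $X_n$ are $3d$-Lipschitz, and the maps $X_n-\mathrm{id}$ are periodic and uniformly bounded. Passing to a subsequence, we have $X_n\to X$ uniformly.

**Step 2. We claim that $\operatorname{div}X(y_0)\ge\ell+\sigma$ whenever $X$ is differentiable at $y_0$ and $\psi(X(y_0))<\zeta(X(y_0))$.**

Put $x_0=X(y_0)$, $N=DX(y_0)$ and $W_0=W(x_0)$. Choose a quadratic polynomial $p$ such that $r=\mathrm{id}+V-\nabla p$ satisfies $r(x_0)=0$ and $Dr(x_0)=W_0$. On a small closed ball about $x_0$ we have $\|Dr\|\le2\kappa$. On this ball, $p+\psi_n$ and $\Phi=p+\psi$ are strongly convex with modulus $1/(3d)-2\kappa\ge2/(7d)$.

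Let $\Phi^*$ be the conjugate of the restriction of $\Phi$ to the ball. Passing to the limit in the subgradient relation $\nabla(p+\psi_n)(X_n(y))=y-r(X_n(y))$ gives
$$X(y)=\nabla\Phi^*\big(y-r(X(y))\big)\quad\text{near }y_0 .$$
The inner map fixes $y_0$, is differentiable there, and differs from the identity by a contraction. So $\nabla\Phi^*$ is differentiable at $y_0$, with derivative $Q=N(I-W_0N)^{-1}$. This matrix is symmetric, and $0\le Q\le(7d/2)I$.

For small $\tau>0$, the matrix $S=(Q+\tau I)^{-1}$ exceeds $I/(4d)$. As $\tau\downarrow0$,
$$(S+W_0)^{-1}\to(I+QW_0)^{-1}Q=N .$$
Suppose that $\operatorname{tr}N<\ell+\sigma$, and fix $\tau$ so that $\operatorname{tr}(S+W_0)^{-1}<\ell+\sigma$. Fenchel's inequality at the slope $y_0+Sh$ yields
$$\Phi(x_0+h)\ge\Phi(x_0)+\langle y_0,h\rangle+\tfrac12\langle Sh,h\rangle+\tfrac\tau2\|Sh\|^2+o(\|h\|^2).$$
Therefore the polynomial
$$q(x)=\Phi(x_0)+\langle y_0,x-x_0\rangle+\tfrac12\langle S(x-x_0),x-x_0\rangle-p(x)$$
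touches $\psi$ strictly from below at $x_0$, and $P_q(x_0)=S+W_0$.

On a smaller closed ball, $q$ is admissible, $q<\zeta$ and $L_q<\ell+\sigma$. For small $\delta>0$ and large $n$, we have $q+\delta<\zeta$ on that ball and $q+\delta<\psi_n$ on its boundary. Replace $\psi_n$ inside the ball by a regularized maximum of $\psi_n$ and $q+\delta$, and repeat the change periodically. The result belongs to $\mathcal S$ and exceeds $\psi$ at $x_0$. This contradiction proves the claim.

**Step 3. A linear equation in the inverse variables.** Let $Y=\hat B^{-1}$. It is $3d$-Lipschitz, and $\operatorname{div}Y\le\ell$. Define the periodic function
$$w(y)=\int_{[X(y),Y(y)]}(\mathrm{id}+V-y)+\zeta(Y(y))-\psi(X(y)).$$
Define $w_n$ in the same way from $X_n$ and $\psi_n$, so that $w_n\to w$ uniformly.

Put $Z_t=(1-t)X_n+tY$. Differentiate $w_n$, integrate by parts in $t$, and use $B_n(X_n(y))=\hat B(Y(y))=y$. This gives
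$$\nabla w_n=(I-E_n^T)(X_n-Y)-DY^Tb(Y),\qquad E_n=2\int_0^1W(Z_t)\,DZ_t\,dt .$$
Since $\|E_n\|\le6d\kappa$, a subsequence converges weakly* to some $E$ with the same bound. Set $a=(I-E^T)^{-1}$ and $\beta=a\,DY^Tb(Y)$. Then $w$ is Lipschitz and, almost everywhere,
$$X-Y=a\nabla w+\beta,\qquad\|a-I\|\le12d\kappa,\qquad\|\beta\|\le6d\eta .\tag{4.1}$$

We also have $w_n=\int_{[X_n,Y]}(B_n-y)+(\zeta-\psi_n)(Y)$, and the integral is nonnegative by monotonicity. As $Y$ is onto,
$$\max(\zeta-\psi)\le\max w .\tag{4.2}$$

At a point where $\psi(X)=\zeta(X)$, strong monotonicity of $\hat B$ gives
$$w=\int_{[X,Y]}(\hat B-y-b)\le-\frac{\|X-Y\|^2}{6d}+\eta\|X-Y\|\le2d\eta^2 .$$
Combining this with Step 2, we obtain
$$\operatorname{div}(X-Y)\ge\sigma\quad\text{almost everywhere on }\{w>2d\eta^2\}.\tag{4.3}$$

**Step 4. The maximum principle.** Let $w$ attain its maximum $M$ at $y_*$. Let $O$ be the ball about $y_*$ of radius $R=48d^2K_0\eta/\sigma$. Apply Lemma 2 with
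$$h=\beta+\frac\sigma d(a-I)(y-y_*).$$
The solution $u$ satisfies
$$\|u\|_\infty\le K_0R(6d\eta+12\kappa\sigma R)\le\frac{\sigma R^2}{4d}.$$
The function
$$v=M+\frac\sigma{2d}\big(\|y-y_*\|^2-R^2\big)+u$$
solves $\operatorname{div}(a\nabla v+\beta)=\sigma$ and has boundary value $M$. Moreover, $v\ge M-\sigma R^2/d$ on $O$, and $v\le M-\sigma R^2/(8d)$ on the concentric ball of radius $R/2$.

Suppose that $M>2d\eta^2+\sigma R^2/d$. Then $(w-v)^+\in H_0^1(O)$ vanishes outside $\{w>2d\eta^2\}$. By (4.1) and (4.3),
$$\int_O\langle a\nabla(w-v),\nabla(w-v)^+\rangle=-\int_O\big(\operatorname{div}(X-Y)-\sigma\big)(w-v)^+\le0 .$$
Hence $w\le v$ almost everywhere in $O$, which is impossible near $y_*$.

Since $\sigma\le d$, it follows that $M\le K_1\eta^2/(2\sigma)$ with $K_1$ depending only on $d$. By (4.2), $0<\zeta-\psi_n\le K_1\eta^2/\sigma$ for large $n$. With the choice $\lambda=\sigma^2/(K_1\eta^2)$, we also have $L_{\psi_n}<\ell+2\sigma$. So $\chi=\psi_n$ has the required properties. ∎

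**Proposition 1.** *All choices in Algorithm 1 are possible. The fields $U_k$ converge uniformly to a periodic field $U$ with the same mean and curl as $V$. The map $\mathrm{id}+U$ is monotone, and*
$$\|U(x)-U(y)\|\le K\omega_\gamma(\|x-y\|),\tag{4.4}$$
*where $K$ depends only on $d$ and $\gamma$.*

*Proof.* **Step 1. The starting function exists.** Let $t\in[0,1]$ and suppose that $\mathcal A_{2d}(tV)\neq\emptyset$. Apply Lemma 4 to $tV$ with $\zeta=0$, $b=-tV$, $\ell=d$ and $\sigma=d/4$. It gives $\chi\in\mathcal A_{3d/2}(tV)$.

This function satisfies $S_\chi\ge I/(3d)$ and $\|P_\chi^{-1}\|\le3d$. Hence it lies in $\mathcal A_{2d}(t'V)$ whenever $|t'-t|\,\|DV\|_\infty$ is below a positive constant depending only on $d$. Starting from $0\in\mathcal A_{2d}(0)$, we reach $t=1$ in finitely many steps. Thus $\mathcal A_{3d/2}(V)\ne\emptyset$.

**Step 2. The corrections exist.** For $\|h\|\le r_k$, differentiation of $\zeta_{k,h}$ shows that
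$$G_{k-1}(x+h)=V(x)+\nabla\zeta_{k,h}(x)+b_h(x),\qquad b_h(x)=2\int_0^1W(x+th)h\,dt .\tag{4.5}$$
Here $\|b_h\|_\infty\le r_k$. The map $x\mapsto x+G_{k-1}(x+h)$ has derivative $P_{\chi_{k-1}}(x+h)$. By Lemma 4, each $\zeta_{k,h}$ is within uniform distance $K_1r_k^2/\sigma_k$ of $\mathcal A_{\ell_k}(V)$.

This set is convex, and $\bar\zeta_k$ is a uniform limit of finite convex combinations of the $\zeta_{k,h}$. Hence $\chi_k$ exists.

**Step 3. Convergence.** Put $e_k=\chi_k-\bar\zeta_k$. Averaging (4.5), we get
$$G_k=U_k+\nabla e_k-\bar b_k,\qquad\|e_k\|_\infty\le2K_1r_k^2/\sigma_k,\qquad\|\bar b_k\|_\infty\le r_k .\tag{4.6}$$
Consequently
$$U_{k+1}=U_k*\rho_{r_{k+1}}+(\nabla e_k-\bar b_k)*\rho_{r_{k+1}}.$$
Move the derivatives onto the kernel. The last term then has supremum at most $Kr_k/\sigma_k$ and Lipschitz constant at most $K/\sigma_k$.

The periodic matrix field $S_{\chi_0}$ is positive and has mean $I$, so $\operatorname{Lip}U_1\le K$. It follows that
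$$\operatorname{Lip}U_k\le Kk^\gamma,\qquad\|U_{k+1}-U_k\|_\infty\le Kk^\gamma2^{-k}.$$
Thus $U_k\to U$ uniformly, and for every $k\ge1$,
$$\|U(x)-U(y)\|\le Kk^\gamma\big(\|x-y\|+2^{-k}\big).$$
Taking the least $k\ge1$ with $2^{-k}\le\|x-y\|$ proves (4.4).

Each $\mathrm{id}+U_k$ is monotone, and each $U_k$ has the mean of $V$. By (4.6), $G_k\to U$ in distributions. Hence $\operatorname{curl}U=\operatorname{curl}V$. ∎

*Proof of Theorem 2.* First let $V$ be bounded and periodic with $\|\operatorname{curl}V\|_\infty\le\kappa$. Apply Proposition 1 to mollifications of $V$ and use the Arzelà–Ascoli theorem. We obtain a field $U$ with the properties in Proposition 1. Since $U-V$ is bounded and curl-free, $U=V+\nabla\psi$ with $\psi$ Lipschitz.

For general $V$, take a smooth partition of unity $(\theta_j)$ subordinate to balls of radius $1/8$ centred on a fine lattice. Each $\theta_jV$ has bounded curl. Apply the periodic case to a small multiple of its periodization. On the concentric ball of radius $1/2$ we get a Lipschitz function $\psi_j$ such that
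$$\tilde U_j=\theta_jV+\nabla\psi_j$$
is of class $\Lambda_\gamma$ and has symmetric derivative bounded below.

Let $\alpha_j\ge0$ be a smooth cutoff supported in the concentric ball of radius $1/4$ and equal to $1$ on $\operatorname{supp}\theta_j$. The field
$$\theta_jV+\nabla(\alpha_j\psi_j)=\alpha_j\tilde U_j+\psi_j\nabla\alpha_j$$
has the same two properties and has compact support. The locally finite sum of these fields is of class $\Lambda_\gamma$, has the curl of $V$, and has symmetric derivative locally bounded below. Adding the gradient of a smooth convex function with sufficiently rapidly growing Hessian makes it monotone. ∎

*Proof of Theorem 1 (i).* Working in the affine hull of $C$, we may assume that $H=\mathbb R^d$ and $0\in\operatorname{int}C$. For points $x,y$ we write $v=y-x$ and $x_t=x+tv$.

**Step 1. We claim that, for $x,y\in\operatorname{int}C$,**
$$f(x,y)\le\int_0^1f'(x_t;v)\,dt+c\|v\|^2,\qquad f'(x;v)\le f'(y;v)+2c\|v\|^2 .\tag{4.7}$$

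Put $p_j=x+jv/n$. If $n$ is a power of two, repeated bisection in (C2) gives
$$f(x,y)\le\sum_{j<n}f(p_j,p_{j+1})+c\|v\|^2.$$
For fixed small $s\ge1/n$, convexity gives $f(p_j,p_{j+1})\le f(p_j,p_j+sv)/(ns)$. Let $n\to\infty$ and then $s\downarrow0$ to obtain the first inequality.

Next, convexity gives $2f(p_j,p_{j+1})\le f(p_j,p_{j+2})$. By (C2),
$$f(p_j,p_{j+1})\le f(p_{j+1},p_{j+2})+2c\|v\|^2/n^2 .$$
Sum over $0\le j<n$, multiply by $n$ and let $n\to\infty$. This is the second inequality.

**Step 2. A field associated with $f$.** For $p\in\operatorname{int}C$, let $\mathcal D(p)$ be the subdifferential of $f(p,\cdot)$ at $p$. It is nonempty, compact and convex.

Fix $v$. By (C1), each line parallel to $v$ contains at most one point $p$ at which both $f'(p;v)>0$ and $f'(p;-v)>0$. Apply Fubini's theorem for all rational $v$. For almost every $p$, no linear functional takes both a positive and a negative value on $\mathcal D(p)$. Then $\mathcal D(p)$ lies in a ray from the origin. Call such points *good*, and let $A(p)$ be the element of $\mathcal D(p)$ of least norm.

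At a good point, $\langle A(p),v\rangle$ is the median of $-f'(p;-v)$, $0$ and $f'(p;v)$. In particular,
$$\min\{\langle A(p),v\rangle,0\}=\min\{f'(p;v),0\}.\tag{4.8}$$
Applying the second inequality of (4.7) in both directions shows that $A+2c\,\mathrm{id}$ is monotone on the good set.

**Step 3. We claim that $\|\operatorname{curl}A\|_\infty\le17c$.** By Lemma 1, it suffices to bound the pointwise curl almost everywhere. The derivative of $A$ vanishes almost everywhere on $\{A=0\}$. So let $A$ have derivative $P$ at a good point $p$ with $A(p)\ne0$, and let $W$ be the skew part of $P$.

Choose unit vectors $e,u$ with $\langle A(p),e\rangle=0$ and $\langle A(p),u\rangle<0$, and fix an integer $n\ge1$. For small $\tau>0$, take a good point $x$ with $\|x-p\|\le\tau^2$ and put
$$z=x+\tau u,\qquad q=x+\tau(ne+u/2).$$
By Fubini's theorem, $x$ can be chosen so that almost all points of $[x,q]$ and $[q,z]$ are good. For small $\tau$, the field $A$ has negative inner product with the direction of each of these segments. By (4.8), this inner product equals the corresponding value of $f'$.

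Put $a_j=x+\frac jn(q-x)$ and $b_j=z+\frac jn(q-z)$. Consecutive points on either segment are at most $3\tau/2$ apart, and $\|a_j-b_j\|\le\tau$. Two applications of (C2), followed by (4.7), give
$$f(a_j,b_j)\le f(a_{j+1},b_{j+1})+\int_{[a_j,a_{j+1}]}A+\int_{[b_{j+1},b_j]}A+17c\tau^2 .$$
Summing and using $a_n=b_n$, we get
$$\langle A(x),z-x\rangle\le f(x,z)\le\int_{[x,q]}A+\int_{[q,z]}A+17cn\tau^2 .$$
Insert the first-order expansion of $A$, divide by $\tau^2$ and let $\tau\downarrow0$. The result is
$$0\le\tfrac12\langle Pu,u\rangle+n\langle We,u\rangle+17cn .$$
Letting $n\to\infty$, and also replacing $e$ by $-e$, we find $|\langle We,u\rangle|\le17c$. By symmetry and continuity this holds for all unit vectors $u$. Every two-dimensional subspace contains a unit vector orthogonal to $A(p)$, so $\|W\|\le17c$.

**Step 4. Construction of $F$ and $\varphi$.** We first extend the curl to $\mathbb R^d$. Let $C_\delta$ be the closed convex set of points whose closed $2\delta$-ball lies in $C$. Near $C_\delta$, put $A_\delta=A*\rho_\delta$ and
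$$R_\delta(x)=A_\delta(x)-\nabla\int_{[0,x]}A_\delta=2\int_0^1t\,(\operatorname{curl}A_\delta)(tx)\,x\,dt .$$
Let $\pi_\delta$ be the convolution of the metric projection onto $C_\delta$ with $\rho_\delta$. It is smooth and nonexpansive, and it takes values in $C_\delta$. On any given compact subset of $\operatorname{int}C$, it is the identity for small $\delta$.

For small $\delta$, the field $V_\delta=D\pi_\delta^T\,(R_\delta\circ\pi_\delta)$ satisfies $\|V_\delta(x)\|\le17c\|x\|$. Its curl is $D\pi_\delta^T\,(\operatorname{curl}A_\delta\circ\pi_\delta)\,D\pi_\delta$, which has norm at most $17c$. A local weak* limit $V$ therefore has bounded curl, equal to $\operatorname{curl}A$ on $\operatorname{int}C$.

By Theorem 2, there is a monotone field $B$ of class $\Lambda_\gamma$ with $\operatorname{curl}B=-\operatorname{curl}V$. Set
$$F=-B-2c\,\mathrm{id}.$$
Then $A-F$ is monotone and curl-free on $\operatorname{int}C$. Hence $A-F=\nabla\varphi$ almost everywhere, for a convex function $\varphi$ on $\operatorname{int}C$.

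**Step 5. Equivalence, including the boundary.** Define
$$g(x,y)=\varphi(y)-\varphi(x)+\int_{[x,y]}F .$$
For almost every pair of interior points $x,y$, almost all points of $[x,y]$ are good and $g(x,x_t)=\int_{[x,x_t]}A$ for all $t\in[0,1]$. We claim that, for such pairs,
$$\min_{z\in[x,y]}f(x,z)\le g(x,y)+c\|v\|^2,\qquad g(x,x_t)\le\int_0^t\frac{f(x_s,y)}{1-s}\,ds\quad(0\le t<1).\tag{4.9}$$
The second inequality follows from $A(x_s)\in\mathcal D(x_s)$.

For the first, suppose that $f'(x_s;v)\ge0$ and $t>s$. Then $f(x_s,x_t)\ge0$, so $f(x_t,x_s)\le0$ by (C1). Hence $f'(x_t;v)\ge-f'(x_t;-v)\ge0$. Thus $f'(x_t;v)$ is negative before some $t_0\in[0,1]$ and nonnegative after it. Now apply (4.7) on $[x,x_{t_0}]$ and use (4.8).

By continuity, (4.9) holds for all interior pairs. Since $g$ is antisymmetric, the first inequality bounds $|g(x,y)|$ by a quantity that tends to zero with $\|v\|$, uniformly on bounded sets. So $\varphi$ extends to a continuous convex function on $C$, and (4.9) extends to all $x,y\in C$.

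We have $g(x,x_t)/t\to m(x;v)$ as $t\downarrow0$. The second inequality of (4.9) gives $m(x;v)\le f(x,y)$. Replacing $y$ by $x_t$ and letting $t\downarrow0$ gives $m(x;v)\le f'(x;v)$. Conversely, if $f'(x;v)\ge0$, the first inequality gives $g(x,x_t)\ge-ct^2\|v\|^2$, so $m(x;v)\ge0$. This proves (2.1).

Finally, let $f$ be monotone. Then $\mathcal D$ is a monotone operator, so it is single-valued almost everywhere [1]. By (4.7) and continuity, $f(x,y)\le g(x,y)+c\|v\|^2$ on $C\times C$. Condition (C2) with $z=x$ then gives
$$f(x,y)\ge-f(y,x)-2c\|v\|^2\ge g(x,y)-3c\|v\|^2 .$$
These two bounds and the modulus of $F$ imply (3.1). ∎

## 5. Special cases and illustrative examples

For monotone bifunctions, the reduction also preserves the proximal subproblems.

**Corollary 1.** *Let $\dim H<\infty$, let $f$ be monotone and satisfy (C2)–(C4), and let $(F,\varphi)$ be given by Theorem 1 (i). Then $f'(x;v)=m(x;v)$ for all $x\in C$ and all feasible directions $v$. In particular, for $u\in H$ and $\mu\ge0$, the bifunction $f(x,y)+\mu\langle x-u,y-x\rangle$ is equivalent to $(F+\mu(\mathrm{id}-u),\varphi)$.*

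*Proof.* Put $y=x+tv$ in (3.1), divide by $t$, let $t\downarrow0$ and use (2.1). ∎

Theorem 2 also gives a decomposition of operators.

**Corollary 2.** *Let $A$ be a maximal monotone operator with domain $\mathbb R^d$ and locally bounded curl, and let $\gamma>2$. Then $A=\partial\varphi-B$, where $\varphi$ is convex and $B$ is monotone and of class $\Lambda_\gamma$.*

*Proof.* Apply Theorem 2 to the almost everywhere defined field $-A$. The operator $A+B$ is maximal monotone and curl-free, so it agrees almost everywhere with a convex subdifferential. Maximal monotone operators with full domain that agree almost everywhere are equal. ∎

**Example 1** (proof of Theorem 1 (ii)). We work in a subspace of $H$ isometric to $\ell^2\oplus\mathbb R$. Let $(e_i)$ be the standard basis of $\ell^2$, and let $e=(0,1)$. Put
$$\delta_i=\frac1{\sqrt{i+1}\,\log(i+1)},\qquad C=\{(x,s):|x_i|\le\delta_i\ \text{for all } i\ge1,\ |s|\le1\}.$$
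Since $\sum\delta_i^2<\infty$, the set $C$ is compact. Its norm, weak and product topologies coincide.

Let $T$ be the matrix with entries $1/(i-j)$ off the diagonal and zeros on it. Hilbert's inequality gives $\|T\|\le\pi$. Taking absolute values and positive parts coordinatewise, put $G(x)=(T|x|)^+$ and
$$f\big((x,s),(y,t)\big)=\langle G(x),|y|-|x|\rangle+\pi\langle x,y-x\rangle+t-s .$$
The map $G$ is $\pi$-Lipschitz and has nonnegative coordinates. It follows that $f$ is monotone and satisfies (C1)–(C4) with $c=\pi$.

Suppose that $f$ is equivalent to $(F,\varphi)$, with $F$ continuous and $\varphi:C\to\mathbb R$ convex and lower semicontinuous. If $p=(x,s)$ and $s>-1$, then $f'(p;-e)=-1$, so $m(p;-e)<0$. Such points are therefore covered by the sets
$$\{p\in C:\ s>t-1,\ \ \varphi(p-te)\le\alpha,\ \ \varphi(p)+t\langle F(p),e\rangle>\beta,\ \ \varphi(p)\le M\},$$
where $t>0$, $\alpha<\beta$ and $M$ are rational.

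Each of these sets is closed in an open subset of $C$. By Baire's theorem, one of them contains a nonempty relatively open set $O$. On $O$ we have $s>-1$ and
$$\varphi\le M,\qquad m(\cdot\,;-e)\le-\mu,\qquad\text{where }\mu=(\beta-\alpha)/t>0 .$$
For some $n$, the set $O$ contains all points of $C$ with certain fixed values of $s,x_1,\dots,x_n$. Let $p_n$ be the one whose remaining coordinates vanish. We construct points $p_{k+1}=p_k\pm\delta_{k+1}e_{k+1}\in O$ for $k\ge n$.

Whatever the earlier signs, the $(k+1)$-st coordinate $a_k$ of $G$ at $p_k$ satisfies
$$a_k\ge\sum_{j=n+1}^k\frac{\delta_j}{k+1-j}\ge\delta_{k+1}\log(k-n+1).$$
The $(k+1)$-st coordinate of $p_k$ is zero, so $f'(p_k;\pm e_{k+1}-a_ke)=0$. By (2.1) and the subadditivity of $m(p_k;\cdot)$,
$$0\le m(p_k;\pm e_{k+1}-a_ke)\le m(p_k;\pm e_{k+1})-\mu a_k .$$
Choose the sign for which $\langle F(p_k),\pm e_{k+1}\rangle\le0$. Convexity of $\varphi$ then gives
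$$\varphi(p_{k+1})-\varphi(p_k)\ge\mu\,\delta_{k+1}^2\log(k-n+1).$$
The right-hand side is comparable to $1/(k\log k)$, so its sum diverges. This contradicts $\varphi\le M$ on $O$. ∎

**Example 2.** We show that the operator in (3.1) cannot always be Lipschitz, even in the plane. Let $C$ be the closed unit disc. By [6, 13], after rotating the fields through a right angle, there is $h$ with $\|h\|_\infty\le1$ such that no Lipschitz field $F$ on $C$ satisfies $\partial_1F_2-\partial_2F_1=h$.

Extend $h$ by zero and apply Theorem 2 to $V=(0,\int_0^{x_1}h(t,x_2)\,dt)$. We obtain a continuous monotone field $B$ with $\partial_1B_2-\partial_2B_1=h$. Put $g(x,y)=\int_{[x,y]}B$. By Stokes' theorem,
$$|g(x,z)+g(z,y)-g(x,y)|\le\tfrac12\|x-y\|\,\|y-z\| .$$
Define
$$f_0(x,y)=\max_{z\in C}\big\{g(x,z)+\langle B(z),y-z\rangle+\|y-x\|^2-\|y-z\|^2\big\}.$$
The expression in braces is affine in $y$. Taking $z=y$ gives a lower bound for $f_0$, and $\langle B(z),y-z\rangle\le g(z,y)$ gives an upper bound:
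$$g(x,y)+\|x-y\|^2\le f_0(x,y)\le g(x,y)+2\|x-y\|^2 .$$
Hence $f(x,y)=f_0(x,y)+4\langle x,y-x\rangle$ is monotone and satisfies (C1)–(C4), and $f'(x;v)=\langle B(x)+4x,v\rangle$.

If (3.1) holds, then $\nabla\varphi=B+4\,\mathrm{id}-F$ in the open disc. Thus $\partial_1F_2-\partial_2F_1=h$, and $F$ is not Lipschitz.

## Conclusion

All equilibrium problems satisfying (C1)–(C4) in a Hilbert space are equivalent to mixed variational inequalities with a convex potential and a continuous operator if and only if the space is finite-dimensional. In that case the operator can have local modulus $t\log^\gamma(1/t)$ for any $\gamma>2$. Example 2 shows that a Lipschitz field cannot be required in Theorem 2 or in the representation (3.1). We have not determined the best power of the logarithm. Algorithm 1 is an existence construction, and we make no claim about the cost of computing $F$ and $\varphi$.
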